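\documentclass[11pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Larger Menus Are Easier to Learn:\\ The Minimax Regret of Online Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an online screening problem a seller offers a menu of at most $m$ quality-price contracts to each of $T$ buyers. The types of the buyers come from an unknown distribution, and the seller observes only which contract is taken. We determine the minimax regret with respect to the best menu of $m$ contracts. For every $m\ge 3$, and every smooth model that satisfies the textbook single-crossing and curvature conditions, it equals $T^{2/3}/m+T^{1/3}$ up to a factor of order $\log^2 T$. Thus the regret decreases with the size of the menu, although the benchmark becomes stronger, and it falls well below $\sqrt T$ with no assumption on the type distribution. The upper bound is attained in polynomial time.
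\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who cannot tell its buyers apart can offer several contracts, such as service tiers or data plans, and let each buyer choose. The design of such a menu for a known distribution of buyer types is the screening problem of Mussa and Rosen \cite{MR78} and Maskin and Riley \cite{MR84}. When the distribution is unknown, the menu has a second role, since the choices that buyers make from it are the seller's only data.

Tekin and Liu \cite{TL13} studied this learning problem for buyers with ordered preferences, with a focus on how the regret depends on the number $m$ of simultaneous offers. A menu is a point in a space whose dimension grows with $m$, so generic continuum-armed bandit methods have a regret exponent that tends to one. They showed that estimating the type distribution avoids this. In the Lipschitz case of their model, $m$ offers per buyer give regret $\tilde O(mT^{5/6})$.

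We settle the dependence on both $m$ and $T$ for the classical screening model, in which the seller chooses the quality and the price of every contract. For all $m\ge3$ and $T\ge2$, the minimax regret $R^*(m,T)$ over all type distributions satisfies
\begin{align}
\frac1C\left(\frac{T^{2/3}}{m}+T^{1/3}\right)\le R^*(m,T)\le C\left(\frac{T^{2/3}}{m}+T^{1/3}\right)\log^2T, \label{eq:main}
\end{align}
where $C$ depends only on the buyer's payoff function and the production cost. Both inequalities hold in every model that satisfies Assumption \ref{ass:main} below. No density, regularity or hazard rate condition is imposed on the types. Up to logarithms, doubling the menu halves the regret until $m$ reaches $T^{1/3}$. This is not a consequence of giving the seller more options, because the benchmark receives the same options.

The upper bound combines two effects. First, a seller who uses a third of the menu for profit and the rest for measurement loses only $O(m^{-2})$ per buyer once the distribution is roughly known. Second, $n$ such buyers identify the best menu up to an error of about $(mn)^{-1/2}+n^{-2/3}$. The reason is that a menu solves a pricing problem at every quality level, and these problems cannot all be close to a tie between very different prices. Taking $n=mT^{2/3}$ gives (\ref{eq:main}). For the lower bound we construct a distribution under which each of about $m/2$ contracts can be moved over a wide range without changing the optimal profit. We hide a small gain in each range, and show that a close look at any one range requires giving up a contract elsewhere.

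For a single posted price, Kleinberg and Leighton \cite{KL03} proved that the regret is $\tilde\Theta(T^{2/3})$. The closest work to ours is that of Dai, Lin and Slivkins \cite{DLS26}. They sell one good through a menu of lotteries, and show that two options give regret $\tilde\Theta(\sqrt T)$, the same as observing the types. Zuo \cite{Zuo26} obtains this rate with two options against adversarial values. In those models the best menu is a single price, so any further option is free for measurement. In screening, the benchmark can put all $m$ contracts to use. Menus of lotteries and two-part tariffs are studied in \cite{BB23}, with guarantees that grow with the length of the menu, and \cite{BPS26} studies learning quality-price menus together with a signaling scheme. We know of no earlier matching bounds for online screening.

Section \ref{sec:form} defines the problem and represents menus by their thresholds. Section \ref{sec:alg} gives the algorithm and Section \ref{sec:analysis} bounds its regret. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:disc} compares the results and methods with earlier work.

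\section{Problem Formulation and Preliminaries}\label{sec:form}

A contract is a pair $(q,p)$ of a quality $q\in(0,1]$ and a price $p\in\mathbb R$. If a buyer of type $\theta\in[0,1]$ accepts it, the buyer gets $v(q,\theta)-p$ and the seller gets $p-c(q)$. Rejecting all offers is the null contract $(0,0)$, and $v(0,\theta)=c(0)=0$. The buyer takes a contract with the highest payoff and breaks ties toward higher quality. The seller knows $v$ and $c$. Let
\begin{align*}
M(q,\theta):=v_q(q,\theta)-c'(q)
\end{align*}
be the marginal surplus, where subscripts denote partial derivatives.

\begin{assumption}\label{ass:main}
The functions $v$ and $c$ are three times continuously differentiable, $M(0,1)>0$, and on $[0,1]^2$ we have $M_\theta>0$, $M_q<0$ and $M_{q\theta}\ge0$.
\end{assumption}

The condition $M(0,1)>0$ says that some trade is profitable. The other three are single crossing, strict concavity of the surplus, and a customary third-order condition \cite[Ch. 7]{FT91}. After scaling the unit of money, there are constants $0<\mu\le1\le L$ with
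\begin{align}
|M|\le1,\qquad \mu\le M_\theta\le L,\qquad \mu\le -M_q\le L,\qquad 0\le M_{q\theta}\le L. \label{eq:const}
\end{align}
Throughout, $C$ denotes a positive constant that depends only on $\mu$, $L$ and $M(0,1)$. Its value may change from line to line.

\begin{example}{\bf Quality Tiers.}
The standard case of \cite{MR78} has $v(q,\theta)=\theta q$ and $c(q)=q^2/2$. Here $M=\theta-q$ and $\mu=L=1$.
\end{example}

\begin{example}{\bf Data Plans.}
Suppose a quota $y\in[0,1]$ is worth $\theta\log(1+y)$ to the buyer and costs $c_0y$ to provide, with $0<c_0<1$. In terms of $q=\log_2(1+y)$ we have $M=(\theta-c_02^q)\log 2$, and Assumption \ref{ass:main} holds.
\end{example}

At each time $t=1,\dots,T$ the seller offers a menu of at most $m$ contracts, which may depend on the past and on internal randomness. A buyer arrives with a type drawn independently from an unknown distribution $F$ on $[0,1]$. The seller observes only the chosen contract $(q_t,p_t)$. Let $\OPT_m$ be the supremum of the expected profit of menus with at most $m$ contracts. The regret is
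\begin{align*}
R(T):=T\cdot\OPT_m-\E\left[\sum_{t=1}^T \big(p_t-c(q_t)\big)\right],
\end{align*}
and $R^*(m,T)$ is the infimum over algorithms of the supremum of $R(T)$ over $F$. We assume $m\ge3$ and $T\ge2$.

We describe a menu by the lowest type that buys each increment of quality, as in the demand profile approach of Wilson \cite{W93}. Add a symbol $\top>1$ for increments that nobody buys. Put
\begin{align*}
S(x):=P(\theta\ge x),\qquad S(\top):=0,\qquad r(q,x):=M(q,x)S(x).
\end{align*}
In the argument of $M$ and in differences of thresholds, $\top$ is read as $1$. A {\em schedule} is a nondecreasing left-continuous step function $\tau:(0,1]\to[0,1]\cup\{\top\}$. Its {\em thresholds} are its values other than $\top$, and its {\em size} is their number. Suppose that $\tau=x_i$ on $(q_{i-1},q_i]$, where $q_0=0$ and $x_1<\dots<x_j$ are the thresholds. The menu of $\tau$ consists of the contracts $(q_i,p_i)$ with $p_i=\int_0^{q_i}v_q(q,\tau(q))\,dq$.

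\begin{lemma}\label{lem:sched}
From the menu of $\tau$, type $\theta$ takes the last contract $i$ with $x_i\le\theta$, and takes none if there is no such $i$. The expected profit is
\begin{align*}
U(\tau):=\int_0^1 r(q,\tau(q))\,dq .
\end{align*}
Any menu of at most $m$ contracts can be replaced by the menu of a schedule of size at most $m$, with the same acceptance regions and no less profit.
\end{lemma}
\begin{IEEEproof}
Contract $i$ gives the buyer $\int_0^{q_i}[v_q(q,\theta)-v_q(q,\tau(q))]\,dq$. The integrand is nonnegative exactly when $\tau(q)\le\theta$, which proves the first claim. The profit from type $\theta$ is then $\int_0^1M(q,\tau(q))\one\{\tau(q)\le\theta\}\,dq$.

Given any menu, delete the contracts that no type takes and order the rest by quality. By single crossing and the tie-breaking rule, the types that take contract $i$ or a higher one form an interval $[x_i,1]$. If $x_i>0$, type $x_i$ is indifferent between contracts $i-1$ and $i$. If $x_1=0$, we can raise all prices equally until type $0$ is indifferent between the first contract and the null contract, and no choice changes. These indifference conditions give the prices above.
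\end{IEEEproof}

Thus the acceptance regions are ordered intervals, and a buyer's choice reveals exactly which thresholds lie at or below its type. We consider only schedules from now on.

\begin{lemma}\label{lem:id}
Let $S$ be any nonincreasing function with values in $[0,1]$. For $x\le x'$,
\begin{align*}
\mu\big(S(x)-S(x')\big)\le\frac{\partial}{\partial q}\big[r(q,x')-r(q,x)\big]\le L\big(S(x)-S(x')+x'-x\big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
The derivative equals $[M_q(q,x')-M_q(q,x)]S(x')-M_q(q,x)[S(x)-S(x')]$. Apply (\ref{eq:const}).
\end{IEEEproof}

For a finite set $X\subset[0,1]$, let $\tau_X(q)$ be the largest maximizer of $r(q,\cdot)$ over $X\cup\{\top\}$. By Lemma \ref{lem:id}, a higher threshold that is weakly better at $q$ remains so at every larger quality. Hence $\tau_X$ is nondecreasing (the usual argument of \cite{T78}), and it agrees with a schedule except at finitely many points. It follows that
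\begin{align}
\OPT_m=\sup_{|X|\le m}V(X),\qquad V(X):=\int_0^1\max_{x\in X\cup\{\top\}}r(q,x)\,dq. \label{eq:env}
\end{align}
So the seller's task is to pick $m$ of the curves $r(\cdot,x)$ and maximize the area under their upper envelope.

\section{A Learning Algorithm with Probing Offers}\label{sec:alg}

We call the algorithm {\em type learning with probing offers} (TLPO). Its pseudocode is in Figure \ref{fig:alg}. Let
\begin{align*}
k:=\lfloor m/3\rfloor,\qquad J:=\lceil\log_2T\rceil,\qquad \G:=\{0,2^{-J},2\cdot2^{-J},\dots,1-2^{-J}\}.
\end{align*}
TLPO uses only thresholds in $\G$, so it sees each type rounded down to $\G$. For a set $I$ of consecutive grid points, $F(I)$ denotes the probability that the rounded type lies in $I$.

\begin{figure}[h!]
\begin{center}
\fbox{\begin{minipage}{0.9\columnwidth}
Type Learning with Probing Offers (TLPO), stopped at time $T$
\begin{algorithmic}[1]
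\STATE Initialize: base schedule $\tau\equiv\top$, $s=1$.
\REPEAT
\STATE $s\gets2s$.
\STATE EXPLORE: run an epoch of $J$ stages with $s$ buyers each. Offer each buyer $\tau\oplus Y$, where $Y$ holds the endpoints of the intervals assigned to that buyer.
\STATE Compute $\hat F$ from (\ref{eq:feas}). Let $\tau$ be the plug-in schedule of size at most $k$.
\UNTIL{$Js\ge mT^{2/3}$}
\STATE EXPLOIT: offer the plug-in schedule of size at most $m$ to all remaining buyers.
\end{algorithmic}
\end{minipage}}
\caption{pseudocode of TLPO}\label{fig:alg}
\end{center}
\end{figure}

{\em Probes.} Let $\tau$ be a schedule of size at most $k$, and let $Y\subset\G$ have at most $2k$ points. Put $\eta=|Y|m^{-3}\le m^{-2}$. To form $\tau\oplus Y$, shorten every step of $\tau$, including the step at $\top$, by the factor $1-\eta$. Add a step of length $m^{-3}$ for each $x\in Y$, and sort all steps by their values. The result has size at most $m$. With it, the seller can test whether one buyer's type lies in each of $k$ intervals, using at most two endpoints per interval.

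Each point of an old step moves by at most $\eta$, the function $r$ is $L$-Lipschitz in $q$, and $|r|\le1$. Therefore
\begin{align}
U(\tau\oplus Y)\ge(1-\eta)(U(\tau)-L\eta)-\eta\ge U(\tau)-(L+2)m^{-2}. \label{eq:probe}
\end{align}

{\em Epochs.} The dyadic intervals of depth $j$ are the $2^j$ blocks of $2^{J-j}$ consecutive points that partition $\G$. In an epoch with $s$ buyers per stage, put
\begin{align*}
\ell:=4J,\qquad \epsilon:=\sqrt{\ell/(ks)}+\ell/s .
\end{align*}
The root $\G$ has the estimate $\hat p_{\G}=1$. An interval $I$ is {\em heavy} if it has an estimate $\hat p_I\ge100\epsilon$ in the current epoch. Stage $j=1,\dots,J$ tests both halves of every heavy interval $P$ of depth $j-1$. Let $\pi_P$ be $\hat p_P$ divided by the sum of the estimates of these heavy intervals. Each half $I$ of $P$ is tested on
\begin{align*}
n_I:=\big\lfloor s\min\{1,k\pi_P/2\}\big\rfloor
\end{align*}
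different buyers. Its estimate $\hat p_I$ is the fraction of them found in $I$, or zero if $n_I=0$.

These tests fit into the stage. List them interval by interval, and assign the $i$th test to buyer $i$ modulo $s$. Since $\sum_I n_I\le ks$ and $n_I\le s$, every buyer gets at most $k$ tests, all for different intervals.

At the end of the epoch, TLPO takes any distribution $\hat F$ on $\G$ such that
\begin{align}
|\hat F(I)-\hat p_I|\le3\sqrt{\ell\hat p_I/s}+15\epsilon\quad\text{for every $I$ that has an estimate.} \label{eq:feas}
\end{align}
This is a linear feasibility problem. If it has no solution, $\hat F$ is arbitrary.

{\em Plug-in schedules.} Let $\hat S$, $\hat r$ and $\hat U$ be defined from $\hat F$. The plug-in schedule of size at most $j$ maximizes $\hat U$ over the schedules with at most $j$ thresholds in $\G$ and with jumps at multiples of $1/T$. The restriction on the jumps lowers the maximum by at most $2L/T$. Indeed, $\hat r$ is $L$-Lipschitz in $q$, so we may replace a pointwise maximizer $\tau_X(q)$ by $\tau_X(\lceil qT\rceil/T)$. The maximum is found by dynamic programming over the $T$ quality cells, with the current threshold and the number of thresholds used as the state. Hence TLPO runs in time polynomial in $m$ and $T$, given evaluations of $v$ and $c$.

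\section{Analysis of the Regret of TLPO}\label{sec:analysis}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass:main}, for every distribution $F$ on $[0,1]$, the regret of TLPO satisfies
\begin{align*}
R(T)\le C\left(\frac{T^{2/3}}{m}+T^{1/3}\right)\log^2T .
\end{align*}
\end{theorem}

\begin{remark}
A uniform error bound of order $n^{-1/2}$ for $\hat S$ would not give a regret below $\sqrt T$. The proof uses the fact that nearly optimal schedules sell each increment of quality to nearly the same buyers, so most of the estimation error cancels when two of them are compared.
\end{remark}

In this section all schedules have thresholds in $\G$. Let $U_j^*:=\max\{V(X):X\subset\G,\ |X|\le j\}$. Rounding a threshold down to $\G$ does not decrease $S$, and decreases $M$ by at most $L/T$. So it decreases $\max\{0,r\}$ by at most $L/T$, and (\ref{eq:env}) gives
\begin{align}
\OPT_j\le U_j^*+L/T. \label{eq:grid}
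\end{align}
Let $\tau^*:=\tau_{\G}$ be the best schedule on the grid with no limit on its size. For a schedule $\tau$, define
\begin{align*}
\Delta(q):=r(q,\tau^*(q))-r(q,\tau(q))\ge0,\qquad d(q):=|S(\tau(q))-S(\tau^*(q))|,\qquad \Gamma(\tau):=\int_0^1\Delta(q)\,dq .
\end{align*}
Thus $\Gamma(\tau)=U(\tau^*)-U(\tau)\le2$. Our first lemma is a distribution-free form of the known quadratic loss from finite menus \cite{W93,BYZ21}.

\begin{lemma}\label{lem:quant}
For every $j\ge1$, $U(\tau^*)-U_j^*\le L/j^2$.
\end{lemma}
\begin{IEEEproof}
Let $x_i=\tau^*(i/j)$, and use the value $x_{i-1}$ on $((i-1)/j,i/j]$. On this interval $x_{i-1}\le\tau^*(q)\le x_i$, and $x_{i-1}$ is optimal at the left endpoint. By Lemma \ref{lem:id},
\begin{align*}
\Delta(q)\le L\left(q-\frac{i-1}{j}\right)\big(S(x_{i-1})-S(x_i)+x_i-x_{i-1}\big).
\end{align*}
Integrate and sum over $i$. The last factors sum to at most $2$.
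\end{IEEEproof}

The next lemma is the key step. For a single quality level, two thresholds with very different values of $S$ can both be optimal. The lemma shows that this cannot happen on average over the quality levels.

\begin{lemma}\label{lem:local}
For every schedule $\tau$, $\int_0^1d(q)\,dq\le3\sqrt{\Gamma(\tau)/\mu}$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma(q)=S(\tau^*(q))$, with $\sigma=1$ for $q<0$ and $\sigma=0$ for $q>1$. This function is nonincreasing. We claim that for every $h>0$,
\begin{align}
\sigma(q+h)-\frac{\Delta(q)}{\mu h}\le S(\tau(q))\le\sigma(q-h)+\frac{\Delta(q)}{\mu h}. \label{eq:sandwich}
\end{align}
Write $x=\tau(q)$. The left inequality is trivial unless $q+h\le1$ and $x'=\tau^*(q+h)<x$. In that case Lemma \ref{lem:id} gives
\begin{align*}
\mu h\big(S(x')-S(x)\big)\le[r(q+h,x)-r(q+h,x')]+[r(q,x')-r(q,x)]\le0+\Delta(q).
\end{align*}
The right inequality is trivial unless $q-h\ge0$ and $x'=\tau^*(q-h)>x$. In that case
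\begin{align*}
\mu h\big(S(x)-S(x')\big)\le[r(q,x')-r(q,x)]+[r(q-h,x)-r(q-h,x')]\le\Delta(q)+0 .
\end{align*}
By (\ref{eq:sandwich}), $d(q)\le\sigma(q-h)-\sigma(q+h)+\Delta(q)/(\mu h)$. Integrating gives $\int_0^1 d\le2h+\Gamma(\tau)/(\mu h)$. Now minimize over $h$.
\end{IEEEproof}

We call $\hat F$ {\em $(\alpha,\beta)$-accurate} if $|\hat F(I)-F(I)|\le\sqrt{\alpha F(I)}+\beta$ for every set $I$ of consecutive grid points.

\begin{lemma}\label{lem:plug}
If $\hat F$ is $(\alpha,\beta)$-accurate, the plug-in schedule $\hat\tau$ of size at most $j$ satisfies
\begin{align*}
U_j^*-U(\hat\tau)\le C\left(\sqrt{\alpha/j}+\alpha^{2/3}+\beta+1/T\right).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $e=\hat S-S$, and for a schedule $\tau$ let $Z(\tau)=(\hat U-U)(\tau)-(\hat U-U)(\tau^*)$. Fix $q$, write $x=\tau(q)$ and $x^*=\tau^*(q)$, and let $g=|M(q,x)-M(q,x^*)|\le2$. The identity
\begin{align*}
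[M(q,x^*)-M(q,x)]S(x^*)=\Delta(q)+M(q,x)[S(x)-S(x^*)]
\end{align*}
shows that $gS(x^*)\le\Delta(q)+d(q)$. Hence
\begin{align*}
|M(q,x)e(x)-M(q,x^*)e(x^*)|&\le|e(x)-e(x^*)|+g|e(x^*)|\\
&\le\sqrt{\alpha d(q)}+\sqrt{2\alpha(\Delta(q)+d(q))}+3\beta .
\end{align*}
Integrating, and using Jensen's inequality, Lemma \ref{lem:local} and $\Gamma(\tau)\le2$, we get
\begin{align}
|Z(\tau)|\le C\sqrt\alpha\,\Gamma(\tau)^{1/4}+3\beta\quad\text{for all }\tau. \label{eq:Z}
\end{align}
Let $\tau_j$ attain $U_j^*$, and let $u=U_j^*-U(\hat\tau)\ge0$. By Lemma \ref{lem:quant}, $\Gamma(\tau_j)\le L/j^2$ and $\Gamma(\hat\tau)\le L/j^2+u$. Since $\hat U(\hat\tau)\ge\hat U(\tau_j)-2L/T$,
\begin{align*}
u\le2L/T+Z(\hat\tau)-Z(\tau_j)\le C\left(1/T+\sqrt{\alpha/j}+\beta\right)+C\sqrt\alpha\,u^{1/4}.
\end{align*}
By Young's inequality, the last term is at most $u/2+C\alpha^{2/3}$.
\end{IEEEproof}

\begin{lemma}\label{lem:est}
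Consider a completed epoch with $n=Js$ buyers. With probability at least $1-T^{-2}$, the estimate $\hat F$ is $(\alpha,\beta)$-accurate with $\alpha=CJ^3/n$ and $\beta=C(J^2/\sqrt{kn}+J^3/n)$.
\end{lemma}
\begin{IEEEproof}
Write $p_I=F(I)$. Given the earlier stages, $n_I$ is fixed and $n_I\hat p_I$ is binomial. By Bernstein's inequality, if $n_I\ge1$ then
\begin{align}
|\hat p_I-p_I|\le\sqrt{2\ell p_I/n_I}+\ell/n_I \label{eq:bern}
\end{align}
with probability at least $1-2e^{-\ell}$. There are fewer than $2^{J+1}$ dyadic intervals, and $2^{J+2}e^{-4J}\le T^{-2}$. So we may assume that (\ref{eq:bern}) always holds. We show by induction on the depth that every interval with an estimate satisfies
\begin{align}
|\hat p_I-p_I|\le2\sqrt{\ell p_I/s}+7\epsilon\le p_I/4+11\epsilon. \label{eq:ind}
\end{align}
The second inequality follows from $2\sqrt{\ell p_I/s}\le p_I/4+4\ell/s$.

The claim is trivial for the root. Suppose it holds at depth $j-1$. Then every heavy $P$ of that depth has $p_P\ge70\epsilon$ and $p_P/2\le\hat p_P\le2p_P$. The estimates of these intervals sum to at most $2$, so $\pi_P\ge p_P/4$. Also $ksp_P/8\ge1$, because $\epsilon\ge\ell/s$. Thus each half $I$ of $P$ has $n_I\ge1$ and
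\begin{align*}
\frac1{n_I}\le\frac2s+\frac{16}{ksp_P}.
\end{align*}
Substitute this in (\ref{eq:bern}), and use $p_I\le p_P$ and $16\ell/(ksp_P)\le16\epsilon^2/p_P\le\epsilon$. The error is at most $2\sqrt{\ell p_I/s}+6\sqrt{\ell/(ks)}+2\ell/s+\epsilon$, which proves (\ref{eq:ind}).

By (\ref{eq:ind}), $p_I\le\frac43\hat p_I+15\epsilon$. Substituting this in the first bound of (\ref{eq:ind}) shows that the true distribution satisfies (\ref{eq:feas}). Hence $\hat F$ also satisfies (\ref{eq:feas}). Since $\hat p_I\le\frac54p_I+11\epsilon$, every interval with an estimate has
\begin{align}
|\hat F(I)-p_I|\le C\big(\sqrt{\ell p_I/s}+\epsilon\big). \label{eq:dyadic}
\end{align}
A dyadic interval without an estimate lies inside one whose estimate is below $100\epsilon$. Both $F$ and $\hat F$ give it mass at most $C\epsilon$, so (\ref{eq:dyadic}) holds for it too.

Finally, any set $I$ of consecutive grid points is a disjoint union of at most $2J$ dyadic intervals. By the Cauchy--Schwarz inequality its error is at most $C(\sqrt{J\ell F(I)/s}+J\epsilon)$. Substitute $\ell=4J$ and $s=n/J$.
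\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
There are at most $J$ epochs, and the expected regret of any schedule is at most $2$. So the event that Lemma \ref{lem:est} fails in some epoch contributes at most $C$ to the regret. By (\ref{eq:grid}), replacing $\OPT_m$ by $U_m^*$ costs at most $L$ in total.

Note that $k\ge m/5$. By Lemmas \ref{lem:plug} and \ref{lem:est}, after an epoch with $n\le T$ buyers the plug-in schedule of size at most $j\in\{k,m\}$ satisfies
\begin{align}
U_j^*-U(\hat\tau)\le CJ^2\left((mn)^{-1/2}+n^{-2/3}\right). \label{eq:rate}
\end{align}
Here we used $J^3/n\le J^2n^{-2/3}$ when $n\ge J^3$. When $n<J^3$, the bound is trivial.

The first epoch costs at most $4J$. Consider a later epoch of length $n$, whose base schedule comes from an epoch of length $n/2$. By Lemma \ref{lem:quant}, $U_m^*-U_k^*\le C/m^2$. Combine this with (\ref{eq:probe}), (\ref{eq:rate}) and
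\begin{align*}
(mn)^{-1/2}=(m^{-2})^{1/4}(n^{-2/3})^{3/4}\le m^{-2}+n^{-2/3}.
\end{align*}
The epoch costs at most $CJ^2(n/m^2+n^{1/3})$. The lengths double, and such an epoch starts only if $n\le2\min\{T,mT^{2/3}\}$. Therefore all exploration costs at most $CJ^2(T^{2/3}/m+T^{1/3})$.

If exploitation starts, the last epoch had $n\ge mT^{2/3}$. By (\ref{eq:rate}), exploitation costs at most $CJ^2(T^{2/3}/m+T^{5/9}m^{-2/3})$. The last term equals $(T^{2/3}/m)^{2/3}(T^{1/3})^{1/3}$, so it is at most $T^{2/3}/m+T^{1/3}$.
\end{IEEEproof}

\begin{corollary}\label{cor:full}
A seller who observes each type after the sale can achieve regret at most $C(\sqrt{T/m}+T^{1/3})\log^2T$.
\end{corollary}
\begin{IEEEproof}
Run epochs until time $T$, and answer the tests from the observed types. In each epoch offer the plug-in schedule of size at most $m$ from the previous epoch. Sum (\ref{eq:rate}) over the epochs.
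\end{IEEEproof}

\section{A Lower Bound on the Regret of Any Algorithm}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $v$ and $c$ that satisfy Assumption \ref{ass:main}, every $m\ge3$ and $T\ge2$, and every algorithm, there is a finitely supported distribution $F$ for which
\begin{align*}
R(T)\ge\frac1C\left(\frac{T^{2/3}}{m}+T^{1/3}\right).
\end{align*}
\end{theorem}

\begin{remark}
The construction is easiest to see when $M=\theta-q$, so that the curves $r(\cdot,x)$ in (\ref{eq:env}) are lines. About $m/2$ lines form a convex polygonal envelope. At each corner, many further lines cut off triangles of exactly the same area. An optimal menu takes every side of the polygon and any one line per corner.
\end{remark}

Each family of distributions below has a common finite support that contains $1$. Raising a threshold to the nearest support point at or above it leaves $S$ and the observation unchanged, and does not decrease $M$. So we may assume that the algorithm uses only support points as thresholds. If it uses the set $X_t$ at time $t$, its expected profit is at most $V(X_t)$.

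We use the chain rule for the Kullback--Leibler divergence $\KL$, the inequality $\KL\le\chi^2$, and Pinsker's inequality, which bounds total variation by $\sqrt{\KL/2}$; see \cite[Ch. 2]{T09}.

\subsection{Anchors and caps}

Let $\kappa=M(0,1)/2$ and $\rho=\kappa/(2L)\le1/4$. Then $M\ge\kappa$ on $[0,\rho]\times[1-\rho,1]$. For an integer $K\ge1$, let $w=\rho/K$. Define the {\em anchors} $a_i$ and the {\em corners} $y_i$ by
\begin{align*}
a_i:=1-\rho+iw\quad(0\le i\le K),\qquad y_i:=(i-1/2)w\quad(1\le i\le K).
\end{align*}
Block $i$ is the interval $[a_{i-1},a_i]$. A threshold in it is {\em inner} if it is at distance at least $w/4$ from both ends.

Let $\bar S$ be the continuous function on $[a_0,a_K]$ such that $\bar S(a_0)=1$ and $M(y_i,x)\bar S(x)$ is constant on block $i$. Within a block, $-\bar S'/\bar S=M_\theta/M\in[\mu,L/\kappa]$. Hence
\begin{align*}
\bar S\ge e^{-1/2}>1/2,\qquad \mu/2\le-\bar S'\le L/\kappa .
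\end{align*}
Put $\bar r(q,x)=M(q,x)\bar S(x)$, $b_1=\mu^2/2$ and $b_2=L(1+L/\kappa)$. The curves $\bar r(\cdot,x)$ of block $i$ all meet at $y_i$. By Lemma \ref{lem:id}, for $x<x'$ in block $i$ and $q\ne y_i$,
\begin{align}
b_1\le\frac{\bar r(q,x')-\bar r(q,x)}{(x'-x)(q-y_i)}\le b_2. \label{eq:pencil}
\end{align}
Let $\Phi(q):=\max\{0,\max_i\bar r(q,a_i)\}$ be the envelope of the anchors. By (\ref{eq:pencil}), if $q\in[0,\rho]$ and $|q-iw|\le w/2$, then $\Phi(q)=\bar r(q,a_i)\ge\kappa/2$.

All our distributions have $S(a_i)=\bar S(a_i)$. We say that an inner threshold $x$ has {\em lift} $z$ if $S(x)=\bar S(x)+z$. Its {\em cap} is then
\begin{align*}
\phi_{x,z}(q):=\big(\bar r(q,x)+zM(q,x)-\Phi(q)\big)^+ .
\end{align*}
Let $\bar z:=b_1w^2/32=\mu^2w^2/64$.

\begin{lemma}\label{lem:geom}
(i) If $x$ is an inner threshold of block $i$ and $0\le z\le\bar z$, then for all $q\in[0,1]$,
\begin{align}
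\big(\kappa z-b_2w|q-y_i|\big)^+\le\phi_{x,z}(q)\le\big(z-b_1w|q-y_i|/4\big)^+. \label{eq:tents}
\end{align}
In particular, the cap vanishes when $|q-y_i|\ge w/8$.

(ii) Let $Q_i=\{q\in[0,\rho]:|q-iw|\le w/4\}$, an interval of length at least $w/4$. For $q\in Q_i$ we have $r(q,x)\le\Phi(q)-\bar z$ whenever $x$ is $\top$, an anchor other than $a_i$, or an inner threshold with lift in $[0,\bar z]$.
\end{lemma}
\begin{IEEEproof}
Let $x$ be an inner threshold of block $i$. In (\ref{eq:pencil}), compare $x$ with $a_{i-1}$ if $q\le y_i$, and with $a_i$ otherwise. This gives
\begin{align}
\Phi(q)-\bar r(q,x)\ge b_1w|q-y_i|/4\quad\text{for all }q. \label{eq:below}
\end{align}
For $|q-y_i|\le w/2$ it also gives $\Phi(q)-\bar r(q,x)\le b_2w|q-y_i|$, and there $M\ge\kappa$. The left side of (\ref{eq:tents}) vanishes outside this range. Since $M\le1$, part (i) follows.

A point $q\in Q_i$ is at distance at least $w/4$ from every corner. By (\ref{eq:pencil}), every other anchor is below $\Phi(q)$ by at least $b_1w^2/4\ge\bar z$. By (\ref{eq:below}), a lifted inner threshold is below it by at least $b_1w^2/16-\bar z=\bar z$. Finally, $r(q,\top)=0$ and $\Phi(q)\ge\kappa/2\ge\bar z$.
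\end{IEEEproof}

\subsection{Menus with $m\le3T^{1/3}$}

In this range it suffices to prove a bound of order $T^{2/3}/m$. Let $K=\lfloor m/2\rfloor$ and $K'=m-K-1$, so that $K/2\le K'\le K$. Let
\begin{align*}
N:=\lceil BT^{1/3}\rceil,\qquad\delta:=\frac{\mu w}{8N},
\end{align*}
where $B\ge3$ is a large constant to be fixed at the end. Since $wN\ge2\rho B/3$, we may assume $wN\ge16/\mu$, which is equivalent to $\delta\le\bar z/2$. The support consists of the anchors and the inner {\em candidates}
\begin{align*}
x_{i,j}:=a_{i-1}+\frac w4+\frac{jw}{2N},\qquad1\le i\le K',\quad 1\le j\le N.
\end{align*}

{\em Step 1: caps of equal area.} Let $A:=\kappa^2\bar z^2/(4b_2w)$, which is the integral of the left side of (\ref{eq:tents}) at $z=\bar z/2$. It is a constant multiple of $w^3$, and $A\le\bar zw/4$. The area of a cap is continuous in $z$ and vanishes at $z=0$. So each candidate $x$ has a lift $z(x)\in(0,\bar z/2]$ whose cap has area exactly $A$.

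The right side of (\ref{eq:tents}) has integral $4z^2/(b_1w)$. Hence $z(x)\ge\underline z:=\sqrt{b_1wA}/2$, which is a constant multiple of $w^2$. All these caps in block $i$ therefore lie above the common function
\begin{align*}
\psi_i(q):=\big(\kappa\underline z-b_2w|q-y_i|\big)^+ .
\end{align*}
Its integral $A_0\le A$ is a positive constant multiple of $w^3$. Its support has length $\gamma w/\kappa$ for a constant $\gamma\in(0,1]$.

Let $S_0$ equal $\bar S$ at the anchors and $\bar S(x)+z(x)$ at the candidates. We check that this defines a distribution $F_0$ with sufficiently large atoms. The atom at $a_{i-1}$ has mass at least $\mu w/8-\bar z/2\ge\mu w/10$, and the atom at $x_{i,N}$ has mass at least $\mu w/8$. Both masses are at least $2\delta$. The atom at $a_K$ has mass above $1/2$.

Now let $x<x'$ be consecutive candidates in one block. Wherever the cap of $x$ is positive, $0<M(q,x)\le1$, and so $M(q,x')\ge(1+\frac{\mu w}{2N})M(q,x)$. If $S_0(x)<(1+\frac{\mu w}{2N})S_0(x')$, the cap of $x'$ would have strictly larger area than the cap of $x$, a contradiction. Hence the atom at $x$ has mass at least $\frac{\mu w}{2N}S_0(x')\ge2\delta$.

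{\em Step 2: hidden gains.} For $\omega\in\{0,1,\dots,N\}^{K'}$, define $F_\omega$ as follows. In each block $i$ with $\omega_i\ne0$, move mass $\delta$ to $x_{i,\omega_i}$ from the preceding support point. This raises the lift of $x_{i,\omega_i}$ by $\delta$ and changes $S$ at no other support point. All lifts remain at most $\bar z$.

The cap of $x_{i,\omega_i}$ decreases nowhere, and it rises by at least $\kappa\delta$ on the support of $\psi_i$. It rises by at most $\delta$, and only where $|q-y_i|<w/8$. So the increase in its area is at least $\gamma\delta w$ and at most $\delta w$.

Offer all $K+1$ anchors and one candidate per block, choosing $x_{i,\omega_i}$ when $\omega_i\ne0$. This uses $m$ thresholds, and caps from different blocks have disjoint supports. Hence, under $F_\omega$,
\begin{align}
\OPT_m\ge\int_0^1\Phi(q)\,dq+K'A+\gamma\delta w\sum_{i=1}^{K'}\one\{\omega_i\ne0\}. \label{eq:opt}
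\end{align}

{\em Step 3: the regret of one menu.} Let $X$ be a set of at most $m$ support points. Suppose it omits $h$ anchors and contains $n_i$ candidates of block $i$. Then
\begin{align}
\sum_{i=1}^{K'}(n_i-1)\le h. \label{eq:budget}
\end{align}
By Lemma \ref{lem:geom}(ii), each omitted anchor $a_i$ loses area at least $\bar zw/4\ge A$ on $Q_i$. The maximum of $n\ge1$ unperturbed caps of block $i$ is at most $\psi_i$ plus the sum of their excesses over $\psi_i$. Its integral is thus at most $A_0+n(A-A_0)$. With $\lambda:=A-A_0/2$, we have for every integer $n\ge0$,
\begin{align*}
\big(A_0+n(A-A_0)\big)\one\{n\ge1\}=A+\lambda(n-1)-\frac{A_0}2|n-1| .
\end{align*}
Write $\one\{x_{i,\omega_i}\in X\}=0$ when $\omega_i=0$. Summing over the blocks, we obtain under $F_\omega$
\begin{align*}
V(X)\le\int_0^1\Phi(q)\,dq-hA+\sum_{i=1}^{K'}\left[A+\lambda(n_i-1)-\frac{A_0}2|n_i-1|+\delta w\one\{x_{i,\omega_i}\in X\}\right].
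\end{align*}
Since $0\le\lambda\le A$, (\ref{eq:opt}) and (\ref{eq:budget}) give
\begin{align}
\OPT_m-V(X)\ge\sum_{i=1}^{K'}\left[\frac{A_0}2|n_i-1|+\gamma\delta w\one\{\omega_i\ne0\}-\delta w\one\{x_{i,\omega_i}\in X\}\right]. \label{eq:perblock}
\end{align}
The limit on the menu size has become a separate charge for each block.

{\em Step 4: information.} Draw the coordinates of $\omega$ independently. Each is $0$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,N\}$. Fix a block $i$ and all the other coordinates. Let $P_j$ be the law of the history when $\omega_i=j$, and let $\E_j$ be its expectation. Let $n_{i,t}$ be the value of $n_i$ for $X_t$, and put
\begin{align*}
D:=\E_0\sum_{t=1}^T|n_{i,t}-1|,\qquad H_j:=\sum_{t=1}^T\one\{x_{i,j}\in X_t\},\qquad\bar H:=\frac1N\sum_{j=1}^N\E_jH_j\le T .
\end{align*}
The $i$th term of (\ref{eq:perblock}), summed over time, has conditional expectation at least
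\begin{align}
\frac12\left[\frac{A_0D}2+\delta w(\gamma T-\bar H)\right]. \label{eq:block}
\end{align}
We show that this is at least $\gamma\delta wT/4$. This is immediate if $A_0D/2\ge2\delta wT$. So assume
\begin{align}
D<\frac{4\delta wT}{A_0}\le\frac{CT}{wN}. \label{eq:D}
\end{align}

Given the past, the observation at time $t$ has the same law under $P_0$ and $P_j$ unless $x_{i,j}\in X_t$. In that case, let $p$ and $p'$ be the $P_0$-probabilities of the acceptance regions just below and just above $x_{i,j}$, counting rejection as a region. Under $P_j$ they become $p-\delta$ and $p'+\delta$. Since $p,p'\ge2\delta$, the divergence is at most
\begin{align*}
\frac{\delta^2}{p-\delta}+\frac{\delta^2}{p'+\delta}\le\frac{2\delta^2}p+\frac{\delta^2}{p'}\le\frac{3\delta}2 .
\end{align*}
If $n_{i,t}=1$, the two regions contain the atoms at $a_{i-1}$ and $x_{i,N}$, respectively. Then $p,p'\ge\mu w/10$, and the divergence is at most $30\delta^2/(\mu w)$. If $n_{i,t}\ge2$, the number of indices $j$ with $x_{i,j}\in X_t$ is at most $2|n_{i,t}-1|$. By the chain rule and (\ref{eq:D}),
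\begin{align*}
\frac1N\sum_{j=1}^N\KL(P_0\|P_j)\le\frac1N\left(\frac{30T\delta^2}{\mu w}+3\delta D\right)\le\frac{CT}{N^3}\le\frac C{B^3},
\end{align*}
where $C$ does not depend on $B$. Also $\sum_j\E_0H_j\le T+D\le CT$, because $wN\ge16/\mu$. Since $0\le H_j\le T$, Pinsker's and Jensen's inequalities give
\begin{align*}
\bar H\le\frac{CT}N+T\sqrt{\frac C{B^3}} .
\end{align*}
Fix $B$ large enough that the right side is at most $\gamma T/2$. Then (\ref{eq:block}) is at least $\gamma\delta wT/4$, as claimed.

Summing over the blocks and using $K'w\ge\rho/2$, the average regret is at least
\begin{align*}
\frac{K'\gamma\delta wT}4\ge\frac{\delta T}C\ge\frac{T^{2/3}}{Cm}.
\end{align*}
Some $F_\omega$ has at least this regret.

\subsection{Menus with $m>3T^{1/3}$}

In this range it suffices to prove a bound of order $T^{1/3}$. We use Assouad's method. Let $K=\lfloor T^{1/3}\rfloor$. The support consists of the anchors and the midpoints $x_i$ of the $K$ blocks. For $\omega\in\{-1,1\}^K$, give $x_i$ the lift $\omega_i\bar z$. Every atom has mass at least $\mu w/4-\bar z\ge\mu w/5$.

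There are $2K+1\le m$ support points, so the benchmark attains $\max_x r(q,x)$ at every $q$. The regret of a schedule is therefore the integral of its nonnegative loss at each quality level.

Let $W_i=\{q:|q-y_i|\le\kappa\bar z/(2b_2w)\}$. These intervals are disjoint. Fix $q\in W_i$. By Lemma \ref{lem:geom}(i) and (\ref{eq:below}), every threshold other than $x_i$ has $r(q,x)\le\Phi(q)$, and
\begin{align*}
r(q,x_i)\ge\Phi(q)+\kappa\bar z/2\ \text{ if }\omega_i=1,\qquad r(q,x_i)\le\Phi(q)-\kappa\bar z\ \text{ if }\omega_i=-1 .
\end{align*}
So the decision whether to set $\tau_t(q)=x_i$ at time $t$ is a test of $\omega_i$. An error loses at least $\kappa\bar z/2$ at $q$.

Changing $\omega_i$ changes two atoms by $2\bar z$. Even if all $T$ types are observed, the divergence between the two cases is at most
\begin{align*}
T\cdot\frac{2(2\bar z)^2}{\mu w/5}\le Tw^3\le8\rho^3\le\frac18 .
\end{align*}
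By Pinsker's inequality, every test errs with probability at least $1/4$ when $\omega$ is uniform. The average regret is at least
\begin{align*}
T\cdot K\cdot\frac{\kappa\bar z}{b_2w}\cdot\frac{\kappa\bar z}2\cdot\frac14\ge\frac{TKw^3}C\ge\frac{T^{1/3}}C .
\end{align*}
This completes the proof of Theorem \ref{thm:lower}. \hfill$\blacksquare$

Theorems \ref{thm:upper} and \ref{thm:lower} prove (\ref{eq:main}). They also determine the regret when the benchmark has no limit on its size.

\begin{corollary}\label{cor:inf}
If the seller offers at most $m$ contracts and competes with $\sup_j\OPT_j$, the minimax regret is $T/m^2+T^{1/3}$ up to a factor of order $\log^2T$.
\end{corollary}
\begin{IEEEproof}
By (\ref{eq:grid}) and Lemma \ref{lem:quant}, the new benchmark adds at most $LT/m^2+L$ to the regret. Since $T^{2/3}/m\le T/m^2+T^{1/3}$, the upper bound follows from Theorem \ref{thm:upper}. Theorem \ref{thm:lower} gives the term $T^{1/3}$ in the lower bound. For the other term, take $K=2m$ and the distribution on the anchors with $S=\bar S$. Any menu omits at least $m$ anchors. By Lemma \ref{lem:geom}(ii), it loses at least $m\bar zw/4\ge1/(Cm^2)$ per buyer.
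\end{IEEEproof}

\section{Discussion}\label{sec:disc}

In \cite{TL13} a contract is a single number, which fixes both the service and the payment. Here quality and price are chosen separately, so the two models are not nested, and Theorem \ref{thm:upper} is not a bound for that model. We take from \cite{TL13} the question of how regret scales with the number of offers, and the plan of learning the type distribution from ordered acceptance regions. The freedom to set prices makes exploration cheap, since a narrow acceptance region can be placed anywhere in the type space at a cost of order $m^{-3}$.

Two devices in TLPO come from Dai, Lin and Slivkins \cite{DLS26}. One is the use of slightly different options to ask interval queries. The other is the estimation of a distribution on a dyadic tree with Bernstein bounds. Lemma \ref{lem:est} adapts their estimator to $k$ queries per buyer and keeps track of the error on each interval. The passage from (\ref{eq:Z}) to the exponent $2/3$ is the familiar argument under a margin condition \cite{T04}. The point of Lemma \ref{lem:local} is that in screening this condition holds for every distribution. The hidden gain in Section \ref{sec:lower} follows \cite{KL03}. To make about $m/2$ such problems coexist under one limit on the menu size, we added the caps of equal area and inequality (\ref{eq:perblock}).

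The conclusions differ from those for lotteries in both directions. In \cite{DLS26}, where $M_q=0$, the second option is as good as full feedback and further options do not improve the rate. Here, Corollary \ref{cor:full} and Theorem \ref{thm:lower} show that for $m\le T^{1/3}$, observing only the choices is worse than observing the types by a factor of at least $(T^{1/3}/m)^{1/2}$, up to logarithms. In particular, every fixed menu size $m\ge3$ has regret exponent $2/3$. On the other hand, large menus achieve $\tilde O(T^{1/3})$ for all distributions. For lotteries this rate needs a condition such as a monotone hazard rate, and the worst case is $\sqrt T$ \cite{DLS26}.

Our lower bound uses distributions with atoms, so faster rates may be possible for smooth or regular distributions. The upper bound needs independent types, a known payoff function, and buyers who optimize exactly between qualities that differ by $m^{-3}$. We do not know whether (\ref{eq:main}) remains true for adversarial types, or what the rate is when $v$ is unknown.

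\end{document}
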